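# The Exact Posterior of Change Points in High-Dimensional Models via Calibrated Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior distribution of change points when the distributions on the segments are unknown and may be impossible to estimate consistently, as in high-dimensional regression. We prove a theorem of Bernstein–von Mises type with no assumption on the dimension, the likelihood, or the prior on these distributions. Suppose that the change points can be located to within $n/\mathrm{polylog}(n)$ by some method. Then, for all but a vanishing fraction of sample sizes $n$, their exact posterior is close in total variation to that of a classical change point problem with *known* distributions on $\mathrm{polylog}(n)$ symbols. The symbols are the binned outputs of a Bayes classifier, and their distributions can be replaced by held-out histograms. Thus the log-posterior is asymptotically a two-sided random walk, and the resulting credible sets keep their coverage conditionally on the unknown distributions. For generalized linear models, the theorem allows arbitrary signal priors, non-Gaussian covariates with unknown covariance, and dimensions up to $n^2/\mathrm{polylog}(n)$.

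## 1 Introduction

When the distributions on either side of a change point are known, inference about its location is well understood. The log-posterior is a two-sided random walk, from which one reads off optimal estimators and confidence sets (Hinkley, 1970; Cobb, 1978; Ibragimov and Has'minskii, 1981). The theory extends to unknown distributions that can be estimated consistently (Ritov, 1990; Ghosal et al., 1999). In high dimensions, however, a change can often be located accurately while the distributions remain largely unknown.

In this paper, we consider observations $Z_1,\dots,Z_n$ that are independent given a tuple of distributions $P=(P_1,\dots,P_L)$, with

$$Z_i\sim P_\ell\quad\text{for }\eta_{\ell-1}\le i<\eta_\ell,\qquad 1=\eta_0<\eta_1<\dots<\eta_L=n+1. \tag{1}$$

The tuple $P$ has an arbitrary prior. We wish to describe the *exact posterior* $\Pi$, which is the conditional law of $\eta=(\eta_1,\dots,\eta_{L-1})$ given all the data. Integrating out $P$ couples the samples, so there is no evident reason for $\Pi$ to factorize over them.

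### 1.1 Regression with Change Points

Our motivating example is the generalized linear model (GLM), where $Z_i=(y_i,X_i)\in\mathbb R\times\mathbb R^p$ and

$$y_i=q(X_i^\top\beta_\ell,\varepsilon_i)\quad\text{for }\eta_{\ell-1}\le i<\eta_\ell. \tag{2}$$

For i.i.d. Gaussian covariates and $n/p\to\delta$, Arpino et al. (2025) use approximate message passing (AMP) to attach a low-dimensional score to each sample. They obtain the law of the score on each segment from state evolution, and multiply the resulting likelihoods to form a posterior. Arpino and Venkataramanan (2026) construct a posterior from weighted empirical risk minimization, for Gaussian designs with general covariance.

**Challenges in High Dimensions.** These posteriors condition on the output of an algorithm. Their guarantees do not say whether a product of per-sample likelihoods can reproduce $\Pi$, or whether the interactions between samples carry further information. Limit laws for change point estimators are available under sparsity (Kaul et al., 2021; Xu et al., 2024), where the signals can be estimated consistently. Dense changes can be located far beyond that range (Cho and Li, 2025).

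**Main Contributions.** We show that a product formula is asymptotically exact in every model of the form (1) in which the change points can be roughly located.

- If they can be located to within $o(n/\log n)$, then $\Pi$ is close to the prior multiplied by the outputs of a sequentially updated Bayes classifier (Theorem 5(a)).
- If they can be located to within $n/\mathrm{polylog}(n)$, then one fixed classifier suffices, and $\Pi$ is close to the posterior of a problem with known distributions on $\mathrm{polylog}(n)$ symbols (Theorem 5(b)).
- For GLMs, this holds down to the detection rate for dense changes, up to logarithmic factors (Corollary 6). For uniformly small changes, the rescaled posterior has the same Brownian limit in every model (Corollary 7).

The statements hold on average over $n$, and Section 4.3 shows that this average cannot be dropped. They follow from two finite-sample inequalities for general priors on signal configurations (Theorems 1 and 2), whose constants depend only on $L$.

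**Classifiers and Pinning.** Classifiers have been used for change point estimation (Londschien et al., 2023), generalized posteriors (Wang et al., 2026), and conformal confidence sets (Hore and Ramdas, 2026). The last work obtains the optimal rate when the true likelihood ratio is known. Cranmer et al. (2015) showed that calibration recovers the likelihood ratio from a classifier that is monotone in it, and Gerber et al. (2023) proved that classifier-based tests attain minimax rates in several nonparametric classes. In complexity theory, Marcussen et al. (2025) use multicalibration to reduce the distinguishability of product distributions to a single-sample quantity. Our classifier may be far from the true likelihood ratio, and our target is the entire posterior.

The proofs start from the chain rule argument behind the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012; Coja-Oghlan et al., 2018). In its usual form, this argument makes $K$ variables nearly independent after about $K^2$ others have been revealed, which would restrict us to windows of length $o(\sqrt n)$. We instead decouple the samples from the configuration, which has small entropy, and leave them dependent on each other. We also adapt the tensorization argument for comparing channels of Körner and Marton (1977).

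## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$. We write $\mathrm{KL}$, $\mathrm{TV}$, $H$ and $I$ for relative entropy, total variation, entropy and mutual information, with natural logarithms. The number $L\ge2$ is fixed. Constants denoted by $C$ or implied by $\lesssim$ depend only on $L$. All spaces are standard Borel, and we use jointly measurable versions of conditional laws and densities.

**Channels.** A *channel* is a tuple $\mu=(\mu_1,\dots,\mu_L)$ of distributions on one space. Its image under a map $s$ is denoted by $s\mu$. Its *class probabilities* are $f^\mu_\ell=d\mu_\ell/d(\mu_1+\dots+\mu_L)$. For a probability vector $t$ on $[L]$, let

$$I_t(\mu)=\sum_\ell t_\ell\,\mathrm{KL}\Big(\mu_\ell\,\Big\|\sum_kt_k\mu_k\Big),\qquad d(\mu,\nu)^2=\sum_\ell\int\big(\sqrt{d\mu_\ell}-\sqrt{d\nu_\ell}\big)^2 .$$

Thus $I_t(\mu)\le\log L$ is the information in one sample about a label with law $t$. It is concave in $t$ and convex in $\mu$. Both $I_t$ and $d$ can only decrease under maps, and $d(\mu,\nu)^2\le\sum_\ell \mathrm{KL}(\mu_\ell\|\nu_\ell)$.

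**Model Assumptions.** We first work with labeled data, and remove them in Section 3.3. Let $P$ be a random channel and $T_0$ arbitrary side information about it. Given $(P,T_0)$, let the *rows* $R_1,R_2,\dots$ be i.i.d. with law $P_1\otimes\dots\otimes P_L$, and put $T_u=(T_0,R_1,\dots,R_u)$.

Independently of these, draw a *signal configuration* $\Psi$ from a prior $\pi$ on $\mathcal X\subseteq[L]^K$. Given all the preceding variables, draw $Z_i\sim P_{\Psi_i}$ independently for $i\in[K]$. The exact posterior $\Pi_u$ is the law of $\Psi$ given $(T_u,Z)$. The *predictive channels* are

$$\mu^{u,i}=\mathbb E[P\mid T_u,Z_1,\dots,Z_i].$$

The class probabilities of $\mu^{u,0}$ form the Bayes classifier trained on $T_u$.

**Binning.** Fix integers $m$ and $Q\ge\max\{3,\log m,\log|\mathcal X|\}$, and set

$$\epsilon=Q^{-(3L+4)},\qquad \Upsilon=Q^{8L^3},\qquad b=K\Upsilon^2,\qquad\zeta=m^{-2}. \tag{3}$$

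Cover $[-1,1]$ by the bins $[-\zeta,\zeta]$ and $\pm(\zeta(1+\epsilon)^j,\zeta(1+\epsilon)^{j+1}]$, $j\ge0$. The *binned classifier* of $\mu$ maps $z$ to the list of bins containing the numbers $f^\mu_\ell(z)$ and $f^\mu_k(z)-f^\mu_\ell(z)$, $k<\ell$. Its values lie in a fixed alphabet of size

$$D\lesssim(Q/\epsilon)^{L^2}\le\Upsilon .$$

## 3 Calibrated Posterior and Main Results

Given a training size $a$, we construct a posterior in three steps.

1. **Classify.** Let $s$ be the binned classifier of $\mu^{a,0}$.
2. **Calibrate.** Estimate the symbol channel $\Lambda=sP$ from the next $b$ rows:
$$\hat\Lambda_\ell(x)=\frac{1+\#\{a<j\le a+b:\ s(R_{j,\ell})=x\}}{b+D}.$$
3. **Multiply.** Output
$$\hat\Pi(\psi)\ \propto\ \pi(\psi)\prod_{i=1}^K\hat\Lambda_{\psi_i}(s(Z_i)). \tag{4}$$

Let $\Pi^\Lambda$ denote (4) with $\Lambda$ in place of $\hat\Lambda$. Given $(P,T_a)$, it is exactly the posterior for independent symbols with known distributions.

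### 3.1 Characterization of the Exact Posterior

Our first result needs neither binning nor calibration, but updates the classifier after every sample. Define

$$\Pi^{\rm seq}_u(\psi)\ \propto\ \pi(\psi)\prod_{i=1}^K f_{\psi_i}^{\mu^{u,i-1}}(Z_i). \tag{5}$$

Let $\mathsf M_u$ be the law of $(\Psi,T_u,Z)$. Let $\mathsf M'_u$ give $(\Psi,T_u)$ the same law, and then draw each $Z_i$ in turn from $\mu^{u,i-1}_{\Psi_i}$. Under $\mathsf M'_u$, the posterior is exactly (5).

**Theorem 1.** *For every law of $(P,T_0)$ and every $\pi$,*

$$\sum_{u=0}^\infty\mathbb E\,\mathrm{KL}(\Pi_u\|\Pi_u^{\rm seq})\le\sum_{u=0}^\infty\mathrm{KL}(\mathsf M_u\|\mathsf M'_u)\le K\,H(\Psi).$$

The next theorem shows that a fixed classifier with a small alphabet retains essentially all the information about $\Psi$.

**Theorem 2.** *Let $m\ge K\Upsilon^3$, and let $a$ be uniform on $\{0,\dots,m-1\}$. For every law of $(P,T_0)$ and every $\pi$,*

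$$\mathbb E\,\mathrm{KL}(\Pi_{a+b}\|\hat\Pi)+\mathbb E\,\mathrm{KL}(\Pi^\Lambda\|\hat\Pi)\lesssim Q^{-1}.$$

The proofs are given in Appendix B. The difficulty in Theorem 2 is that one sample may carry information of order $1/K$, so we must control the classifier's performance to small *relative* error. This performance is random, and its mean can be dominated by rare events. We track its successive records as the training set grows. The whole list of records has small entropy, so pinning lets us treat it as known.

### 3.2 Choosing the Classifier

Steps 2 and 3 can be applied to any learned score, such as a binned version of $(y_i,X_i^\top\hat\beta_1,\dots,X_i^\top\hat\beta_L)$ with estimates obtained by AMP from $T_a$. For a channel $\Lambda$, let $J(\Lambda)=I(\Psi;S)$, where the $S_i\sim\Lambda_{\Psi_i}$ are independent given $\Psi$.

**Proposition 3.** *In the setting of Theorem 2, let $s'$ be any map into the same alphabet, computed from $T_a$. Put $\Lambda'=s'P$, and let $\hat\Pi'$ be the resulting posterior. Then*

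$$\big|\,\mathbb E\,\mathrm{KL}(\Pi_{a+b}\|\hat\Pi')-\mathbb E[J(\Lambda)-J(\Lambda')]\,\big|\lesssim Q^{-1}.$$

*Moreover, for every $\theta\in[0,1]$,*

$$J(\Lambda)-J(\Lambda')\le\theta\log|\mathcal X|+K\sup_t\big[(1-\theta)I_t(\Lambda)-I_t(\Lambda')\big]_+ .$$

An algorithm therefore yields the exact posterior once it classifies a single sample nearly as well as the Bayes classifier. Theorem 2 also has a consequence that involves no prior on $P$.

**Corollary 4.** *Let the sample space be finite, of any size. Let $T_0$ consist of fixed numbers of labeled samples, and let $m\ge K\Upsilon^3$. Fix a finite action set and a loss for $\Psi$ with values in $[0,1]$. For every decision rule based on $(T_0,Z)$, there is a randomized choice of $a<m$ and of a learner $T_a\mapsto s'$ with the following property. At every $P$, the Bayes action under $\hat\Pi'$ has $\pi$-averaged risk at most that of the given rule plus $CQ^{-1/2}$.*

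### 3.3 Change Point Estimation and Inference

We return to model (1), which has no labeled data. Fix $A\ge1$ and $m\le N/A$. Let $n$ be uniform on $\{N+1,\dots,N+m\}$, and let $\eta\sim\pi_n$ given $n$. The channel $P$ is independent of $(n,\eta)$, and its law may depend on $N$ in any way. We make two assumptions.

**(A1)** We have $\pi_n(\eta)\le AN^{-(L-1)}$ for all $\eta$, and all segments have length at least $N/A$.

**(A2)** For some $k\ge1$, there is an estimator $\tilde\eta$ with $\mathbb P(\max_\ell|\tilde\eta_\ell-\eta_\ell|>k)\le\alpha$.

For each $\ell$, partition $\mathbb Z$ into intervals of length $w$ using an independent uniform offset. The $\ell$th *window* is the interval containing $\tilde\eta_\ell$. We regard the $K=(L-1)w$ samples in the windows as unlabeled, and label all other samples by their position.

We define $\hat\Pi$, $\Pi^\Lambda$ and $\Pi^{\rm seq}$ by (4) and (5), with $\pi_n$ restricted to the product of the windows. In (4), we reserve $b$ labeled samples per segment for calibration and train on the rest. In (5), we use all labeled samples, and compute the predictive channels under the uniform prior on the product of the windows. If the windows do not permit this construction, the output is arbitrary.

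**Theorem 5.** *Assume (A1) and (A2).*

*(a) If $2w\le m$, then*

$$\mathbb E\,\mathrm{TV}(\Pi,\Pi^{\rm seq})\lesssim\alpha+\frac kw+A\sqrt{\frac{w\log N}{m}} .$$

*(b) If $Q\ge\max\{3,L\log N\}$ and $K\Upsilon^3\le m$, then*

$$\mathbb E\,\mathrm{TV}(\Pi,\hat\Pi)+\mathbb E\,\mathrm{TV}(\Pi,\Pi^\Lambda)\lesssim\alpha+\frac kw+\frac A{\sqrt Q}.$$

*(c) Under the conditions of (b), let $\mathcal C$ be a set chosen as a function of $\hat\Pi$, and let $\alpha(P)$ be the failure probability in (A2) given $P$. For every $P$,*

$$\big|\,\mathbb P(\eta\in\mathcal C\mid P)-\mathbb E[\hat\Pi(\mathcal C)\mid P]\,\big|\lesssim\alpha(P)+\frac kw+\frac1{\sqrt Q}.$$

The proof is given in Appendix C.

**Asymptotic Form.** Let $N\to\infty$ with $A$ fixed, $m=\lfloor N/A\rfloor$ and $\alpha\to0$. The bound in (a) vanishes for a suitable $w$ whenever $k=o(N/\log N)$. The bound in (b) applies and vanishes when

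$$k\le \frac N{(\log N)^{c_L}},\qquad w=\lceil k\log N\rceil,\qquad Q=\lceil L\log N\rceil,\qquad c_L=24L^3+2 . \tag{6}$$

By Markov's inequality, the approximation then holds for all but $o(N)$ of the sample sizes.

**Optimal Estimation and Coverage.** For any loss in $[0,1]$, the minimal posterior risk is 1-Lipschitz in total variation. Under (6), the Bayes risk in model (1) therefore equals the expected Bayes risk of the finite-alphabet problem with known distributions, up to $o(1)$. It is asymptotically attained by acting according to $\hat\Pi$. Part (c) adds that credible sets from $\hat\Pi$ keep their coverage at a fixed $P$, on average over $(n,\eta)$.

## 4 Examples

### 4.1 Generalized Linear Models

Consider model (2) with i.i.d. pairs $(X_i,\varepsilon_i)$. The signals, the link, and the laws of the covariates and noise may all be unknown, with any joint prior. Let $\Sigma=\mathbb E[X_iX_i^\top\mid P]$. Fix a function $\tau$ with $|\tau|\le1$, and let $v_\ell$ be the mean of $\tau(y)X$ under $P_\ell$.

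**Corollary 6.** *Assume (A1) with $A$ fixed and $m=\lfloor N/A\rfloor$. Suppose that $\|\Sigma\|_F\le F_N$ and $\min_\ell\|v_{\ell+1}-v_\ell\|\ge\kappa_N$ almost surely, where*

$$\frac{N\kappa_N^2}{F_N(\log N)^{2c_L}}\to\infty .$$

*Then (A2) and (6) can be met with $\alpha\to0$. Consequently, $\mathbb E\,\mathrm{TV}(\Pi,\hat\Pi)+\mathbb E\,\mathrm{TV}(\Pi,\Pi^\Lambda)\to0$.*

For example, take $X_i\sim\mathsf N(0,I_p/N)$ and signals with $\|\beta_\ell\|^2=\rho N$, for a fixed $\rho>0$. In the linear, logistic and rectified linear models with a fixed noise law, $\tau=\tanh$ gives $v_\ell=g\beta_\ell/N$ for a constant $g>0$. The condition becomes

$$\frac{\|\beta_{\ell+1}-\beta_\ell\|^2}N\gg\frac{\sqrt p}{N}(\log N)^{2c_L}. \tag{7}$$

Up to logarithmic factors, this is the detection rate that Cho and Li (2025) obtain for dense changes in the linear model. It includes changes of fixed size in dimension $N^2/\mathrm{polylog}(N)$, and vanishing changes in the proportional regime.

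### 4.2 A Universal Limit for Small Changes

Define the learned size of the $\ell$th change by

$$\sigma_\ell^2=\sum_x\Lambda_\ell(x)\log^2\frac{\Lambda_{\ell+1}(x)}{\Lambda_\ell(x)} .$$

**Corollary 7.** *Assume (A1), (A2) and (6), with $A$ fixed, $m=\lfloor N/A\rfloor$ and $\alpha\to0$. Let $\pi_n$ be uniform on all configurations with segments of length at least $N/A$. Suppose that $|\log(dP_{\ell+1}/dP_\ell)|\le\rho_N$ for all $\ell$, where $\rho_N\to0$. For $\eta'\sim\Pi$, the posterior law of $(\sigma^2_\ell(\eta'_\ell-\eta_\ell))_{\ell<L}$ converges in distribution, as a random measure, to a product of independent random laws with densities*

$$\frac{e^{W(x)-|x|/2}}{\int_{\mathbb R} e^{W(y)-|y|/2}\,dy},$$

*where $W$ is a two-sided standard Brownian motion.*

This is the classical limit of Ibragimov and Has'minskii (1981). The model, the dimension and the prior on $P$ enter only through the scales $\sigma_\ell^2$. In logistic regression, the likelihood ratio condition holds if $|X^\top(\beta_{\ell+1}-\beta_\ell)|\le\rho_N$.

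### 4.3 Limits of the Approximation

**Some sample sizes must be excluded.** Let $y_i=X_i^\top\beta+\gamma X_{i1}1\{i\ge\eta\}$, where $\beta$ and the $X_i$ are standard Gaussian and $\gamma\ne0$ is known. If $n=p+1$, the component of $y$ orthogonal to the columns of the design determines $\eta$ almost surely. However, the law of any $p$ samples is continuous in total variation at $\gamma=0$. As $\gamma\to0$, the symbols therefore become constant and $\hat\Pi$ tends to the prior on the window, while $\Pi$ remains a point mass.

**The window must be short.** Let $\mathcal X$ consist of the two constant configurations, with equal prior weights. Let $P_1$ and $P_2$ be Bernoulli with means $1/2$ and $1/2+\xi/(2\sqrt K)$, for a random sign $\xi$. With $O(K)$ labeled rows, the posterior probability $v$ of $\xi=1$ is bounded away from $0$ and $1$ in probability. The exact posterior odds are asymptotically $e^{-1/2}(ve^x+(1-v)e^{-x})$, where $x=(2\sum_iZ_i-K)/\sqrt K$. Every formula of the form (4), in contrast, has log-odds that are affine in $x$.

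## 5 Discussion

We have shown that the classical description of a change point posterior survives when the segment distributions cannot be estimated. Their role is taken by the distributions of a learned score.

**Computation.** The Bayes classifier may itself be hard to compute, and we do not claim that AMP always matches it. Proposition 3 quantifies the loss incurred by any substitute.

**Constants and Range.** The exponents in (3) are very large and are not a tuning recommendation. Theorem 1 has no such parameters. We leave open whether a fixed classifier suffices for every localization error $o(N)$.

**Dependence.** We assume a fixed number of segments and conditionally i.i.d. samples within each. Pinning uses this exchangeability, so temporally dependent data would require a further idea.

## Appendix A. Information Inequalities

**Lemma 8 (Pinning).** *Suppose that $R_1,\dots,R_r$ are i.i.d. with law $\bigotimes_\ell P_\ell$ given $(P,G)$. Put $G_u=(G,R_1,\dots,R_u)$. For any finitely valued random variable $V$, which may depend on all these variables,*

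$$\sum_{u<r}\mathbb E\,d\big(\mathbb E[P|G_u],\mathbb E[P|G_u,V]\big)^2\le4L\,H(V).$$

*Proof.* Let $\nu_\ell$ be the law of $R_{u+1,\ell}$ given $(G_u,V)$. By data processing and joint convexity,

$$\mathbb E\,\mathrm{KL}(\nu_\ell\,\|\,\mathbb E[P_\ell|G_u])\le I(V;R_{u+1}|G_u),$$
$$\mathbb E\,\mathrm{KL}(\nu_\ell\,\|\,\mathbb E[P_\ell|G_u,V])\le I(V;R_{u+1}|P,G_u).$$

By the chain rule, each right side sums over $u$ to at most $H(V)$. Apply the triangle inequality for $d$ through $\nu$. ∎

For $x\in[0,\infty)^L$, put $\bar x=\sum_\ell t_\ell x_\ell$ and $\phi(x)=\sum_\ell t_\ell x_\ell\log(x_\ell/\bar x)$. Then $I_t(\mu)$ is the integral of $\phi$ applied to the densities of $\mu$, with respect to any dominating measure.

**Lemma 9.** *For all $t,\mu,\nu$, we have $|\sqrt{I_t(\mu)}-\sqrt{I_t(\nu)}|\le\sqrt2\,d(\mu,\nu)$. Consequently,*

$$I_t(\nu)\ge(1-\epsilon)I_t(\mu)-2d(\mu,\nu)^2/\epsilon .$$

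*Proof.* Let $h(y)=y\log y-y+1$. We have $\min(y,1)\log^2y\le2h(y)$. Indeed, the right side minus the left vanishes at $1$, with derivative $-\log^2y$ for $y<1$ and $2(1-1/y)\log y$ for $y>1$.

Put $y_\ell=x_\ell/\bar x$. Then $\phi=\bar x\sum_\ell t_\ell h(y_\ell)$, $\partial\phi/\partial x_\ell=t_\ell\log y_\ell$, and $t_\ell y_\ell\le\min(y_\ell,1)$. Hence

$$\sum_\ell\Big(\frac{\partial\phi}{\partial\sqrt{x_\ell}}\Big)^2=4\bar x\sum_\ell t_\ell\,(t_\ell y_\ell)\log^2y_\ell\le8\phi .$$

So $\sqrt{\phi+c}$ is $\sqrt2$-Lipschitz in $(\sqrt{x_\ell})_\ell$ for every $c>0$. By continuity, the same holds for $c=0$ and on the boundary. The triangle inequality in $L^2$ gives the first claim. The second follows from $(x+y)^2\le x^2/(1-\epsilon)+y^2/\epsilon$. ∎

**Lemma 10.** *If $s$ is the binned classifier of $\mu$, then $I_t(s\mu)\ge(1-3\epsilon)I_t(\mu)-C/m$ for all $t$.*

*Proof.* Put $x^y=(1-y)\bar x\mathbf 1+yx$. The derivative of $\phi(x^y)$ in $y$ is the covariance of $x_\ell$ and $\log x^y_\ell$ under $\ell\sim t$. Writing this covariance as a double sum and integrating gives

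$$\phi(x)=\frac12\sum_{k,\ell}t_kt_\ell\int_0^1\!\!\int_0^1\frac{y\,(x_k-x_\ell)^2}{(1-y)\bar x+y(vx_k+(1-v)x_\ell)}\,dv\,dy . \tag{8}$$

Let $x=f^\mu(z)$, and let $x'$ be the mean of $f^\mu$ under $\sum_\ell\mu_\ell$ on the cell of $s$ containing $z$. The bins are intervals, so $x$ and $x'$ have the same bins. Therefore

$$x'_\ell\le(1+\epsilon)(x_\ell+\zeta),\qquad|x_k-x_\ell|\le\max\{(1+\epsilon)|x'_k-x'_\ell|,\zeta\}.$$

The denominator in (8) is a convex combination of coordinates. It follows that $\phi(x+\zeta\mathbf 1)\le(1+\epsilon)^3\phi(x')+\zeta$. Since $\phi(x)\le\log L$, the Lipschitz bound above also gives $\phi(x)\le\phi(x+\zeta\mathbf 1)+C\sqrt\zeta$. Integrating against $\sum_\ell\mu_\ell$ yields $I_t(\mu)\le(1+\epsilon)^3I_t(s\mu)+C/m$. ∎

**Lemma 11.** *There is a set $\mathcal T$ of at most $CQ^{3L}$ probability vectors with the following property. Each $t$ has a $t'\in\mathcal T$ such that $I_t(\mu)\ge(1-Q^{-2})I_{t'}(\mu)-C/m$ for all $\mu$, and the same holds with $t$ and $t'$ exchanged.*

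*Proof.* Bin each coordinate as in Section 2, with $Q^{-2}$ in place of $\epsilon$, and choose one vector from each nonempty cell. Vectors in one cell satisfy $t'_\ell\le(1+Q^{-2})t_\ell+\zeta$. Put $\nu=(1-\zeta)\sum_\ell t_\ell\mu_\ell+\zeta L^{-1}\sum_\ell\mu_\ell$. Then

$$I_{t'}(\mu)\le\sum_\ell t'_\ell\,\mathrm{KL}(\mu_\ell\|\nu)\le(1+Q^{-2})\Big(I_t(\mu)+\log\frac1{1-\zeta}\Big)+\zeta L\log\frac L\zeta .$$

This proves the claim, and the argument is symmetric in $t$ and $t'$. ∎

**Lemma 12.** *If two laws of $(\Psi,Y)$, with $\Psi\in\mathcal X$, are at total variation distance $\tau$, then their values of $H(\Psi|Y)$ differ by at most $\omega(\tau):=Q\tau+2\sqrt\tau$.*

*Proof.* We use the standard mixture argument. Each law is a mixture of a common law, with weight $1-\tau$, and a remainder. Conditioning on the mixture indicator lowers $H(\Psi|Y)$ by an amount between zero and the indicator's entropy, which is at most $2\sqrt\tau$. After this conditioning, the two values differ by at most $\tau\log|\mathcal X|$. ∎

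**Lemma 13 (Comparison).** *Let $\Psi\sim\pi$. Given $(\Psi,Z_{<i})$, let $Z_i\sim\mu^{i-1}_{\Psi_i}$, where the channel $\mu^{i-1}$ depends only on $Z_{<i}$. Fix a channel $\Lambda$, $\theta\in[0,1]$ and $\delta\ge0$, and put*

$$\delta_i=\sup_t[(1-\theta)I_t(\mu^{i-1})-I_t(\Lambda)]_+ .$$

*Then*

$$I(\Psi;Z)\le J(\Lambda)+\delta+\Big(\theta+\mathbb P\Big(\sum_i\delta_i>\delta\Big)\Big)\log|\mathcal X| .$$

*Proof.* Given $(\Psi,Z)$, draw $S_i\sim\Lambda_{\Psi_i}$ independently. Let $t_i$ be the law of $\Psi_i$ given $(Z_{<i},S_{>i})$. Under this conditioning, $Z_i$ and $S_i$ depend on $\Psi$ only through $\Psi_i$. Replacing $S_i$ by $Z_i$ one index at a time gives

$$I(\Psi;Z)-J(\Lambda)=\sum_i\mathbb E\big[I_{t_i}(\mu^{i-1})-I_{t_i}(\Lambda)\big].$$

Let $\sigma$ be the first $i$ with $\delta_1+\dots+\delta_i>\delta$, or $\infty$ if there is none. The event $\{\sigma\le i\}$ is determined by $Z_{<i}$. The $i$th bracket is at most

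$$\delta_i1\{i<\sigma\}+(\theta+1\{\sigma\le i\})\,I_{t_i}(\mu^{i-1}).$$

The first terms sum to at most $\delta$. Let $H_i\in[0,\log|\mathcal X|]$ be the entropy of the posterior given $Z_{\le i}$. Concavity in $t$ gives

$$\mathbb E[I_{t_i}(\mu^{i-1})\mid Z_{<i}]\le\mathbb E[H_{i-1}-H_i\mid Z_{<i}].$$

The remaining terms therefore telescope, with expectation at most $(\theta+\mathbb P(\sigma\le K))\log|\mathcal X|$. ∎

## Appendix B. Proofs for Signal Configurations

### B.1 Proof of Theorem 1

Under $\mathsf M_u$, the law of $Z_i$ given $(\Psi,T_u,Z_{<i})$ is the $\Psi_i$th marginal of the law of $R_{u+1}$ given the same variables. Under $\mathsf M'_u$, it is the $\Psi_i$th marginal of the true law of $R_{u+1}$ given $(T_u,Z_{<i})$. The chain rule and data processing give

$$\mathrm{KL}(\mathsf M_u\|\mathsf M'_u)\le\sum_{i=1}^KI(\Psi;R_{u+1}\mid T_u,Z_{<i}).$$

For each $i$, the sum over $u$ is at most $H(\Psi)$. The first inequality of the theorem is the chain rule, applied by conditioning on $(T_u,Z)$. ∎

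### B.2 Stability of the Classifier

**Lemma 14.** *In the setting of Theorem 2, let $u$ be uniform on $\{a+b,\dots,a+2b-1\}$. With probability at least $1-CQ^{-2}$,*

$$\sum_{i=0}^{K-1}\sup_t\big[(1-8Q^{-2})I_t(\mu^{u,i})-I_t(\hat\Lambda)\big]_+\le C/Q . \tag{9}$$

*Proof.* We construct a single low-entropy variable $V$, which does not depend on the random choice of $(a,u)$.

**Step 1: Records.** Put $Z^r_i=R_{r+i,\Psi_i}$. For $u\le r$, the tuple $(P,\Psi,T_u,Z^r)$ has the same law as $(P,\Psi,T_u,Z)$. An *index* is a triple $\iota=(u,r,i)$ with $0\le u\le r\le2m$ and $0\le i<K$. Its *time* is $r+i$. Define

$$G_\iota=(T_u,Z^r_{\le i}),\qquad\mu_\iota=\mathbb E[P|G_\iota],\qquad\gamma_t(\iota)=I_t(s_\iota P),$$

where $s_\iota$ is the binned classifier of $\mu_\iota$. Note that $s_\iota$ is a function of $(\Psi,T_{r+i})$.

The *levels* are the numbers $m^{-1}(1+\epsilon)^j\le\log L$ with $j\ge1$. There are at most $CQ^{3L+5}$ of them. Order the indices by time, breaking ties in a fixed way. For each $t\in\mathcal T$ and each level, record the first index $\iota$, if any, at which $\gamma_t(\iota)$ reaches that level. Record also the grid cube of side $m^{-2}$ that contains $s_\iota P\in[0,1]^{LD}$. Let $V$ consist of $\Psi$ and all these records. Then

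$$H(V)\lesssim Q^{3L}\cdot Q^{3L+5}\cdot DQ\lesssim Q^{6L+6+(3L+5)L^2}\le\Upsilon .$$

Let $\lambda_t(\tau)$ be the highest level recorded by time $\tau$, or $1/m$ if there is none. It is a function of $V$, and

$$\gamma_t(u,r,i)\le(1+\epsilon)\lambda_t(r+i). \tag{10}$$

Put $\mu^V_\iota=\mathbb E[P|G_\iota,V]$ and $e(\iota)=d(\mu_\iota,\mu^V_\iota)^2$. Lemma 8 with $G=(T_0,Z^r_{\le i})$ gives, for all $r$ and $i$,

$$\sum_{u<r}\mathbb E\,e(u,r,i)\lesssim\Upsilon . \tag{11}$$

**Step 2: The records bound every predictive channel.** Since $s_\iota$ is determined by $G_\iota$, convexity gives $\mathbb E[\gamma_t(\iota)|G_\iota,V]\ge I_t(s_\iota\mu^V_\iota)$. By Lemmas 9 and 10, and by (10),

$$(1-4\epsilon)I_t(\mu_\iota)-\frac{2e(\iota)}\epsilon-\frac Cm\ \le\ \mathbb E[\gamma_t(\iota)|G_\iota,V]\ \le\ (1+\epsilon)\lambda_t(r+i). \tag{12}$$

**Step 3: The classifier $s$ nearly attains the current record.** Take $\iota=(a,a,0)$, so that $G_\iota=T_a$ and $\gamma_t(\iota)=I_t(\Lambda)$. Write $e=e(\iota)$ and $\lambda=\lambda_t(a)$. When $i=0$, the quantity $e(u,r,i)$ does not depend on $r$. Thus (11) with $r=m$ gives $\mathbb Ee\lesssim\Upsilon/m$.

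Suppose that $\lambda>1/m$, and let $s^*$ be the classifier recorded for this level. Its time is at most $a$, so it is determined by $(T_a,V)$. Hence $s^*\mu^V_\iota=\mathbb E[s^*P|T_a,V]$ lies in the same cube as $s^*P$, and

$$d(s^*\mu_\iota,s^*P)^2\le2e+2LDm^{-2}.$$

By Lemma 9 and $D/\epsilon\lesssim m$,

$$I_t(\mu_\iota)\ge I_t(s^*\mu_\iota)\ge(1-\epsilon)\lambda-4e/\epsilon-C/m .$$

The resulting lower bound on $I_t(\mu_\iota)$ is trivial if $\lambda=1/m$.

By (10), the variable $Y=(1+\epsilon)\lambda-I_t(\Lambda)$ is nonnegative. By (12),

$$\mathbb E[Y|T_a,V]\le6\epsilon\lambda+6e/\epsilon+C/m .$$

Markov's inequality, applied conditionally on $(a,T_a,V)$, now gives

$$\mathbb P\Big(Y>\frac\lambda{Q^2}+\frac1{KQ}\Big)\lesssim\epsilon Q^2+\frac{KQ\Upsilon}{\epsilon m}\lesssim Q^{-3L-2}.$$

Thus, with probability at least $1-CQ^{-2}$,

$$I_t(\Lambda)\ge(1-Q^{-2})(1+\epsilon)\lambda_t(a)-\frac1{KQ}\qquad\text{for all }t\in\mathcal T. \tag{13}$$

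**Step 4: New records are rare.** There are at most $CQ^{6L+5}$ records, and $a$ is independent of them. The probability that one has its time in $(a,a+3b]$ is therefore at most $CQ^{6L+5}b/m\lesssim Q^{-2}$.

Realize $Z$ as $Z^r$ with $r=a+2b$. Outside the event just described, $\lambda_t(r+i)=\lambda_t(a)$ for all $i<K$ and $t\in\mathcal T$. Combining (12) and (13),

$$I_t(\Lambda)\ge(1-Q^{-2})(1-4\epsilon)I_t(\mu^{u,i})-\frac{2e(u,r,i)}\epsilon-\frac Cm-\frac1{KQ},\qquad t\in\mathcal T .$$

Use Lemma 11 for both channels to pass to all $t$, and Lemma 9 to replace $\Lambda$ by $\hat\Lambda$. The total multiplicative factor is at least $1-3Q^{-2}-5\epsilon\ge1-8Q^{-2}$. So the left side of (9) is at most

$$\frac CQ+\frac2\epsilon\sum_{i<K}\big(e(u,r,i)+d(\Lambda,\hat\Lambda)^2\big). \tag{14}$$

If $M\sim\mathrm{Bin}(b,v)$, then $\mathbb E(1+M)^{-1}\le((b+1)v)^{-1}$. Bounding relative entropy by the $\chi^2$ divergence gives the usual estimate

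$$\mathbb E[\mathrm{KL}(\Lambda_\ell\|\hat\Lambda_\ell)\mid P,T_a]\le\frac{b+D}{b+1}-1\le\frac Db . \tag{15}$$

By (11) and (15), the second term of (14) has mean at most $CK\Upsilon/(\epsilon b)\lesssim Q^{-3}$. Markov's inequality completes the proof. ∎

### B.3 Proof of Theorem 2

Given $(P,T_{a+b})$, the symbols $s(Z_i)$ are generated from $\Psi$ by the channel $\Lambda$. By (15), the joint laws of the configuration and the symbols under $\Lambda$ and $\hat\Lambda$ have expected relative entropy at most $KD/b\lesssim Q^{-4}$. The chain rule gives

$$\mathbb E[\mathrm{KL}(\Pi^\Lambda\|\hat\Pi)\mid P,T_a]\le KD/b, \tag{16}$$

which bounds the second term in the theorem. Pinsker's inequality, Lemma 12 and the concavity of $\omega$ also give $\mathbb E|J(\hat\Lambda)-J(\Lambda)|\lesssim1/Q$.

Next, $\mathbb E[-\log\hat\Pi(\Psi)]=H(\Psi)-\mathbb EJ(\Lambda)+\mathbb E\,\mathrm{KL}(\Pi^\Lambda\|\hat\Pi)$. Subtracting $H(\Psi|Z,T_{a+b})$, we obtain

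$$\mathbb E\,\mathrm{KL}(\Pi_{a+b}\|\hat\Pi)=I(\Psi;Z|T_{a+b})-\mathbb EJ(\Lambda)+\mathbb E\,\mathrm{KL}(\Pi^\Lambda\|\hat\Pi). \tag{17}$$

Here and below, information quantities are averaged over $a$ and over the index $u$ of Lemma 14. Since $\Psi$ is independent of $T_u$, we have $I(\Psi;Z|T_{a+b})\le I(\Psi;Z|T_u)$. It remains to show that

$$I(\Psi;Z|T_u)\le\mathbb EJ(\hat\Lambda)+C/Q. \tag{18}$$

By Theorem 1, the mean of $\mathrm{TV}(\mathsf M_u,\mathsf M'_u)$ is at most $\sqrt{KQ/b}\le Q^{-2}$. By Lemma 12, it suffices to prove (18) under $\mathsf M'_u$.

The event (9) depends only on $(a,u,T_u,Z)$, so it also has probability at least $1-CQ^{-2}$ under $\mathsf M'_u$. The channel $\hat\Lambda$ is determined by $(a,T_u)$ and has the same law under both measures. Apply Lemma 13 conditionally on $(a,u,T_u)$, with this channel, $\theta=8Q^{-2}$ and $\delta=C/Q$. Since $\log|\mathcal X|\le Q$, this gives (18). ∎

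### B.4 Proofs of Proposition 3 and Corollary 4

Equations (15)–(17) hold for any map computed from $T_a$. Subtracting the two versions of (17) and using Theorem 2 gives the first claim of Proposition 3. The second is Lemma 13 with constant channels.

For Corollary 4, there are finitely many deterministic choices of $a$ and of a learner. Fix a finitely supported prior on $P$. The Bayes action under $\Pi_{a+b}$ has prior risk at most that of the given rule. Acting under $\hat\Pi$ instead costs at most $2\,\mathbb E\,\mathrm{TV}(\Pi_{a+b},\hat\Pi)$. By Theorem 2, some deterministic choice therefore has prior-averaged excess risk at most $CQ^{-1/2}$. The minimax theorem gives a mixture of the choices that satisfies this bound at every $P$. ∎

## Appendix C. Proofs for Change Points

### C.1 Proof of Theorem 5

Let $c_\ell$ be the left endpoint of the interval in the $\ell$th partition that contains $\eta_\ell$. Call these intervals the *true windows*. The windows selected by $\tilde\eta$ differ from them with probability at most $\alpha+Lk/w$.

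The offsets are independent of $\eta$ and the data. So $\Pi$ is the conditional mean of $\Pi(\cdot|c)$ given the data and offsets. By convexity of total variation, it suffices to compare $\Pi(\cdot|c)$ with the approximations built on the true windows, at the cost of this probability.

Put $g_n=N^{L-1}\pi_n/A\in[0,1]$. Then

$$\mathbb P(n,c,\eta)=\frac A{mN^{L-1}}\;g_n(\eta)\prod_{\ell<L}\frac{1\{c_\ell\le\eta_\ell<c_\ell+w\}}w . \tag{19}$$

For a probability vector $\nu$, write $\nu^g=g\nu/\nu(g)$. The triangle inequality gives

$$\nu(g)\,\mathrm{TV}(\nu^g,\nu'^g)\le2\,\mathrm{TV}(\nu,\nu').$$

Both $\Pi(\cdot|c)$ and its approximation are obtained by this reweighting from their versions under the uniform prior on the product of the true windows. Let $\mathbf n\in\mathbb Z^L$ count the labeled samples in each segment, and let $\mathrm{err}(\mathbf n)$ be the expected total variation error under that uniform prior. The map $(n,c)\mapsto\mathbf n$ is injective. By (19), the error to be bounded is at most

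$$\frac{2A}{mN^{L-1}}\sum_{\mathbf n}\mathrm{err}(\mathbf n), \tag{20}$$

where the sum is over vectors of positive probability. Their entries are at least $N/A-2w$. This is nonnegative in (a), and at least $b$ in (b).

These vectors lie on at most $(4N)^{L-1}$ lines parallel to $(1,\dots,1)$. On each line they lie among $m$ consecutive lattice points, because their coordinate sum is $n-K$. One step along a line adds one row. Take $T_0$ to be the training data at the first such vector on the line, and note that $\log|\mathcal X|=(L-1)\log w\le L\log N$.

Theorems 1 and 2, with Pinsker's and Jensen's inequalities, bound the sum along the line by $Cm\sqrt{w\log N/m}$ in (a), and by $Cm/\sqrt Q$ in (b). Substitution in (20) proves the bounds for $\Pi^{\rm seq}$ and $\hat\Pi$. The bound for $\Pi^\Lambda$ follows from (16), which holds for every prior on the configuration.

For (c), use the true windows and condition on $P$, $n$, $c$ and the labeled data. The law of $\eta$ given the symbols is then exactly $\Pi^\Lambda$, and $\mathcal C$ is a function of the symbols. So $\mathbb P(\eta\in\mathcal C|P)=\mathbb E[\Pi^\Lambda(\mathcal C)|P]$ for this version of the procedure. Apply (16). Returning to the selected windows costs at most $C(\alpha(P)+k/w)$. ∎

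### C.2 Proof of Corollary 6

Let $h$ be the largest even integer with $2h\le N/(\log N)^{c_L}$. Divide the sample into consecutive blocks of length $h$, ignoring an incomplete final block. For an interior block $j$, let $\Delta_j$ be the average of $\tau(y_i)X_i$ on the first half of block $j+1$, minus its average on the first half of block $j-1$. Define $\Delta'_j$ from the second halves. Flag $j$ if $\langle\Delta_j,\Delta'_j\rangle>\kappa_N^2/2$.

Condition on $(P,n,\eta)$ and take $N$ large. If block $j$ contains $\eta_\ell$, then $\Delta_j$ and $\Delta'_j$ are i.i.d. with mean $v=v_{\ell+1}-v_\ell$. If blocks $j-1,j,j+1$ contain no change point, they are i.i.d. with mean $v=0$. In both cases their covariance is at most $4\Sigma/h$ in the positive semidefinite order. Hence

$$\mathrm{Var}\langle\Delta_j,\Delta'_j\rangle\le8F_N\|v\|^2/h+16F_N^2/h^2 .$$

By Chebyshev's inequality and a union bound, all blocks of the first kind and none of the second are flagged, except with probability $CNF_N/(h^2\kappa_N^2)\to0$. On this event the flagged blocks form $L-1$ runs, and any sample index in the $\ell$th run is within $2h$ of $\eta_\ell$. This gives (A2) with $k=2h$. ∎

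### C.3 Proof of Corollary 7

By Theorem 5, we may replace $\Pi$ by $\Pi^\Lambda$ on the true windows. Since $w=o(N)$, the prior is constant on their product with probability tending to one. Then $\Pi^\Lambda$ factorizes, and its $\ell$th factor gives $\eta_\ell+j$ a weight proportional to $e^{U_\ell(j)}$.

Given $(P,n,c,\eta)$ and the labeled data, the $U_\ell$ are independent two-sided random walks started at zero. Each step $\xi$ is a log-likelihood ratio of symbols, with $|\xi|\le\rho_N$ and $\mathbb Ee^\xi=1$. Taylor expansion gives, uniformly,

$$\mathbb E\xi=-(1+o(1))\frac{\sigma^2_\ell}2,\qquad\mathrm{Var}\,\xi=(1+o(1))\sigma^2_\ell,\qquad\mathbb Ee^{\xi/2}\le e^{-\sigma_\ell^2/10}.$$

We claim that $\sigma^2_\ell w\to\infty$ in probability. On $\{\sigma_\ell^2w\le M\}$, with $M$ fixed, Kolmogorov's inequality gives $\max_j|U_\ell(j)|=O_{\mathbb P}(1)$ over the window. The mass within $2k$ of $\eta_\ell$ is then $O_{\mathbb P}(k/w)=o_{\mathbb P}(1)$. But (A2) and Theorem 5 force this mass to tend to one. So the event has vanishing probability, proving the claim.

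Since $\eta_\ell-c_\ell$ is uniform on $\{0,\dots,w-1\}$, both ends of the rescaled window tend to infinity in probability. Donsker's theorem for triangular arrays shows that $U_\ell(\lfloor x/\sigma_\ell^2\rfloor)$ converges to $W_\ell(x)-|x|/2$ on compact sets, with independent limits $W_\ell$.

Finally, $\exp(U_\ell(j)/2+\sigma_\ell^2|j|/10)$ is a supermartingale in each direction. Hence $e^{U_\ell(j)}\le O_{\mathbb P}(1)\,e^{-\sigma_\ell^2|j|/5}$ uniformly in $j$. This controls the tails, so the normalized measures converge. ∎
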